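# Shift Invariance Reduces Adversarial Robustness in Deep Max-Margin Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Singla, Ge, Basri and Jacobs proved that shift invariance can reduce adversarial robustness for linear classifiers, and for a two-layer tangent kernel trained on an antipodal pair. They asked whether the cause is the dimension that shifts add to the data, acting through the margin. We answer yes for deep ReLU networks with biases, full-size first-layer filters and global average pooling. Take a fixed number of images from any stationary Gaussian distribution of effective dimension $k$, and label them arbitrarily. Every network of a given architecture with nearly maximal margin then has adversarial examples at distance $k^{-1/2+o(1)}$ from every training image, and none closer. On the same data, max-margin fully connected networks have robustness independent of $k$, and the invariant architecture itself contains robust classifiers. The loss occurs because margin maximization concentrates the filters on $k^{o(1)}$ frequencies. We prove this with a central limit theorem that holds simultaneously for all filters supported on a sparse random set of frequencies.

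## 1 Introduction

A small, carefully chosen change to an image can alter the prediction of a trained network [22]. It is natural to ask which of our design choices are responsible. Singla et al. [21] pointed to one of the most basic: invariance to circular shifts. They observed that more invariant networks tend to be less robust, and they proved this in two settings where the decision boundary is a hyperplane.

A simple example shows what remains to be explained. Draw two white noise images with $d$ pixels and unit norm, and give them opposite labels. A max-margin fully connected (FC) network resists perturbations of constant norm. A shift-invariant convolutional network (CNN) can do so too, by using the two images as filters and thresholding their responses. So neither the data nor the architecture forces adversarial examples. Nevertheless, we show that the max-margin CNN, at any depth, is fooled by perturbations of norm $d^{-1/2+o(1)}$.

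In Section 3 we study the margin of nonlinear invariant networks on arbitrary data. The largest Fourier coefficient takes over the role that the DC component plays for linear classifiers.

In Section 4 we determine the robustness exponent of max-margin CNNs for every stationary Gaussian image model. Both the margin and the distance to an adversarial example are $k^{-1/2+o(1)}$, where $k$ is the effective dimension spanned by the shifts of an image.

In Section 5 we show that the effect disappears when we remove invariance, and also when we obtain it by max pooling.

**Our main contribution is a sharp law for the robustness of deep, nonlinear, shift-invariant networks with learned features: on random images it is the inverse square root of the dimension that the shifts span, up to a factor $k^{o(1)}$.**

## 2 Related Work

### 2.1 Explanations of Adversarial Examples

Networks with random weights have adversarial examples [2, 7], and this includes CNNs [8]. Trained networks can inherit sensitivity from their initialization in directions that the data do not span [17, 19]. Networks with too few parameters cannot interpolate noisy data smoothly [5]. These mechanisms are absent here: our networks do not depend on an initialization, and they are large enough to be robust.

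Closer to us, Vardi et al. [23] and Frei et al. [11] show that margin maximization makes two-layer FC networks vulnerable at relative distance about $1/\sqrt n$, given $n$ nearly orthogonal points or clusters. That effect needs many points. The effect we study is already at full strength for two.

### 2.2 Invariance and Fourier Features

Besides [21], Kamath et al. [15] study a trade-off between spatial and adversarial robustness. Dirksen et al. [9] construct invariant CNNs that interpolate given data.

*Linear* CNNs are biased toward sparsity in frequency [12, 14], and Faghri et al. [10] relate this to robustness in the Fourier $\ell_\infty$ norm. Theorem 1 is a nonlinear counterpart of that relation. Fourier features also arise in modular addition, where the exact max-margin solution is known for quadratic activations [18] and the training dynamics have been analyzed [13]. Linear and quadratic activations decouple the frequencies. A deep ReLU network couples all of them, which is the main difficulty below.

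### 2.3 Tools

The link between weak regularization and maximal margin is standard [24]. Our central limit theorem uses the product $\prod(1+\mathrm ih_j)$ of Salem and Zygmund [20] and McLeish [16], and the dyadic argument of Rademacher and Menshov. It compresses a function by sampling, as in Maurey's empirical method, and then counts descriptions, as in the container method [1]. One step is modeled on second-order Poincaré inequalities [6]. Bourgain [4] bounded the moments of all functions with a given sparse random spectrum; we need their limiting distributions.

## 3 Shift invariance and the nonlinear margin

Images $x\in\mathbb R^d$ live on a one- or two-dimensional periodic grid. We write $x^s$ for $x$ shifted by $s$, and $\mathbb E_s$ for the average over all shifts. The unitary Fourier transform satisfies $\widehat{x^s}(\omega)=\chi_\omega(s)\hat x(\omega)$, where $\chi_\omega$ is the character of frequency $\omega$.

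A *CNN* has the following form.

1. The first layer computes $s\mapsto\sigma(Wx^s+b)$. Here $\sigma$ is the ReLU and the rows of $W$ are full-size filters, as in the padding experiment of [21].
2. Any number of circular convolutional ReLU layers follow, with stride one.
3. These are followed by global average pooling, any number of FC ReLU layers, and an affine scalar output.

All layers have biases. An *architecture* fixes the layers, their widths and the filter sizes in item 2, but not $d$.

The training set is $(x_i,y_i)_{i\le n}$, with $y_i=\pm1$ and both labels present. We assume that every hidden width is at least $n$. Let $W_1=W,W_2,\dots$ be the weights. Let $q_l$ be the filter size for the layers in item 2, and $q_l=1$ otherwise. Define
$$
P=\prod_l\sqrt{q_l}\,\|W_l\|_F,\qquad \gamma(f)=\frac{\min_iy_if(x_i)}{P},\qquad r_i(f)=\inf\{\|x'-x_i\|:y_if(x')\le0\}.
$$
We call $\gamma(f)$ the *margin* and $r_i(f)$ the *robust radius*. Let $\gamma^*$ be the supremum of the margin over the architecture.

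Nearly maximal margin is what small weight decay selects. Suppose $f$ minimizes the loss $\mathcal L=\sum_ie^{-y_if(x_i)}$ plus a multiple of $\sum_l\|W_l\|_F^2$, and $\mathcal L<1$. Comparing $f$ with networks that have the same layer norms gives $e^{-\gamma(f) P}\le\mathcal L\le ne^{-\gamma^*P}$. Hence $\gamma(f)/\gamma^*\ge1-\log n/\log(1/\mathcal L)$.

The *spectral mass* of $f$ is the probability vector $\mu_\omega=\|\hat W(\omega)\|^2/\|W\|_F^2$, where $\hat W(\omega)$ lists the coefficients of the first-layer filters at $\omega$.

**Theorem 1.** *Every CNN satisfies*
$$
|f(x)-f(x')|\le P\Big(\sum_\omega\mu_\omega|\hat x(\omega)-\hat x'(\omega)|^2\Big)^{1/2}.\tag{1}
$$
*If $\gamma=\gamma(f)>0$, $y_i\ne y_j$ and $\Delta=\hat x_i-\hat x_j$, then*
$$
\gamma\le\tfrac12\max_\omega|\Delta(\omega)|,\qquad \gamma\le r_i(f)\le\Big(\sum_\omega(|\Delta(\omega)|-\gamma)_+^2\Big)^{1/2}.
$$

All proofs are in the supplementary material. The idea here is that a filter can be matched to one shift of an image, but its average response over all shifts is limited by the largest Fourier coefficient. Coefficients smaller than the margin therefore give no protection, however much energy they carry together.

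**Corollary 1.** *Let $n=2$, and suppose $|\Delta(0)|>|\Delta(\omega)|$ for all $\omega\ne0$. Then $\gamma^*=|\Delta(0)|/2$, and every max-margin CNN is a function of the DC component alone.*

In this case deep networks have exactly the margin found in [21] for invariant linear classifiers, who measure it as the full gap $|\Delta(0)|$.

## 4 Shift invariance and adversarial attacks: a sharp law

From now on the images are independent samples of a centered stationary Gaussian field, and the labels are fixed arbitrarily. Set
$$
a_\omega^2=\mathbb E|\hat x_i(\omega)|^2,\qquad\sum_\omega a_\omega^2=1,\qquad k=1/\max_\omega a_\omega^2 .
$$
Thus $k$ is the effective rank of the covariance. If the spectrum is flat on $k$ frequencies, the shifts of one image span exactly $k$ dimensions. White noise has $k=d$.

A *mode* is a pair $\{\omega,-\omega\}$. List the modes so that $a_{(1)}\ge a_{(2)}\ge\cdots$, and let
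$$
\Gamma=\max_ja_{(j)}\sqrt{\log(j+1)} .
$$
This is the order of the largest Fourier coefficient of an image. Since $a_{(j)}^2\le\min(1/k,1/j)$, it lies between constant multiples of $k^{-1/2}$ and $\sqrt{\log k/k}$.

**Theorem 2.** *Fix $n$, the labels, an architecture, and $\alpha,\beta\in(0,1)$. There are $c,C,\eta,k_0>0$ such that the following holds with probability at least $1-\alpha$, for every grid and every spectrum with $k\ge k_0$. We have $c\Gamma\le\gamma^*\le C\Gamma$, and every CNN with $\gamma(f)\ge(1-\eta)\gamma^*$ satisfies:*

1. *Some set $H$ of at most $k^\beta$ frequencies has $\mu(H)\ge1-\beta$.*
2. *For every $i$, $\;c\,k^{-1/2}\le r_i(f)\le k^{-1/2+\beta}$.*

The attack is explicit: copy the coefficients in $H$ from any training image of the other class.

We give some intuition for white noise. A typical coefficient has size $d^{-1/2}$, and the largest are bigger by only a factor $\sqrt{\log d}$. This slight advantage rules out template matching. It does not obviously rule out filters that use polynomially many fairly large coefficients. A deep network might combine these, with carefully chosen phases, into a waveform that its ReLUs exploit better than a few sinusoids.

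We show that this cannot help. The large coefficients occupy a sparse random set. Whatever filters are placed on that set, apart from a few frequencies their response to a random shift behaves like a sum of independent contributions from small clusters of frequencies. It is therefore conditionally Gaussian, and only its covariance matters. If a kind of cluster occurs polynomially often, it also occurs elsewhere with amplitude larger by a constant factor. Moving the filters there preserves the covariance, and hence the outputs, while reducing the norm. A max-margin network leaves no room for such a saving.

The constants in Theorem 2 depend on the width. The next result shows that widening the network does not restore robustness.

**Theorem 3.**

1. *For two-layer CNNs (convolution, pooling, affine output), the conclusions of Theorem 2 hold simultaneously for the exact margin maximizers of all widths, with constants independent of the width.*
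2. *Fix $n$, the layers and their filter sizes, and $\alpha,\vartheta\in(0,1)$. There is $c>0$ such that, for large $k$ and with probability at least $1-\alpha$, every CNN of any widths with $\gamma(f)\ge\vartheta\gamma^*$ has $r_i(f)\le k^{-c}$ for all $i$.*

## 5 Comparisons

### 5.1 FC networks and max pooling

We define the margin of FC networks and of max-pooled CNNs by the same formula as before.

**Theorem 4.** *Fix $n$ and an architecture. The following hold with probability tending to one as $k\to\infty$.*

1. *FC ReLU networks of any depth have $\gamma^*\ge(1-o(1))/\sqrt n$ and $r_i(f)\ge\gamma(f)$.*
2. *If average pooling is replaced by max pooling, then $\gamma^*\ge c>0$, with $c$ independent of $k$, and $r_i(f)\ge\gamma(f)$.*
3. *The average-pooled architecture contains a network with $r_i(f)\ge1/20$ for all $i$.*

So the loss in Theorem 2 needs both averaging over shifts and a preference for large margin.

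### 5.2 The role of dimension

The $n$ training images span at most $n$ dimensions. Shifts raise the effective dimension to $k$. The margin then falls from order $n^{-1/2}$ to order $\Gamma$, and the robust radius equals the margin up to a factor $k^{o(1)}$. The number of pixels plays no separate role. In our setting this confirms both parts of the explanation proposed in [21, Section 5.2].

Exact Gaussianity is not essential. Replace each image by any number of shifted copies, each perturbed by $o(\Gamma)$ in every Fourier coefficient. By (1) all margins change by $o(\Gamma)$, so Theorem 2 and its attack still apply. Orthonormalizing white noise images is such a perturbation. The theorem thus covers, for fixed $n$, the random orthogonal vectors used in [21]. For those vectors they report CNN radii between $0.024$ and $0.033$ at $d=2000$, where $d^{-1/2}\approx0.022$.

## 6 Conclusion

Max-margin CNNs with average pooling base their decisions on very few frequencies, and their robustness is set by the dimension that shifts add to the data.

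The result has limits. It treats a fixed number of random images and full-size first-layer filters. It describes nearly optimal networks, and we do not prove that gradient descent reaches them. For networks that are both deep and of unbounded width, we obtain polynomial decay but not the sharp exponent.

# Supplementary Material

For a function $F$ of the shift we write $F[\omega]=\mathbb E_sF(s)\overline{\chi_\omega(s)}$, $\|F\|_2^2=\mathbb E_s|F(s)|^2$ and $\|F\|_A=\sum_\omega|F[\omega]|$. The last norm is submultiplicative and bounds $\sup|F|$.

A mode is *real* if $\omega=-\omega$. For each $\theta$ the equation $2\omega=\theta$ has at most four solutions, so there are at most four real modes. The coefficients of our random images at different modes are independent, and at non-real modes they are circular complex Gaussians.

All $o(1)$ terms refer to $k\to\infty$ and are uniform in the grid, the spectrum and the weights.

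## 7 Proof of Theorem 1 and Corollary 1

The function $s\mapsto Wx^s$ has coefficients $\overline{\hat W(\omega)}\hat x(\omega)$. By Parseval,
$$
\mathbb E_s\|W(x-x')^s\|^2=\|W\|_F^2\sum_\omega\mu_\omega|\hat x(\omega)-\hat x'(\omega)|^2 .
$$
Each later layer is $\sqrt{q_l}\|W_l\|_F$-Lipschitz for $\|\cdot\|_2$, whatever its bias, and pooling is 1-Lipschitz. This proves (1).

Since $|f(x_i)-f(x_j)|\ge2\gamma P$, the bound on $\gamma$ follows. Also $f$ is $P$-Lipschitz, so $r_i\ge\gamma$.

Now define a real image $x'$ by $\hat x'=\hat x_j+\Delta\min(1,\gamma/|\Delta|)$. By (1), $|f(x')-f(x_j)|\le\gamma P$, so $y_if(x')\le0$. Its squared distance from $x_i$ is $\sum_\omega(|\Delta(\omega)|-\gamma)_+^2$. ∎

For the corollary, use one channel, constant filters of norm one, and biases large enough to keep every ReLU active on the data. With a suitable output sign and bias this has margin $|\Delta(0)|/2$. By (1), any network with this margin has $\mu_0=1$. ∎

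## 8 Proof of Theorem 2 and Lemma 1

The convolutional layers after the first see a fixed finite window $\mathcal A$ of offsets. Hence
$$
f(x)=F\Big(\mathbb E_s\,\varphi\big((Wx^{s+s'})_{s'\in\mathcal A}\big)\Big),\qquad \operatorname{Lip}(F)\operatorname{Lip}(\varphi)\le C_1P/\|W\|_F,\tag{2}
$$
where $C_1$ depends only on the architecture. Collect the normalized data coefficients and first-layer responses:
$$
z_\omega=\Gamma^{-1}\big(\chi_\omega(s')\hat x_i(\omega)\big)_{i\le n,\,s'\in\mathcal A},\qquad R_W(s)=\Gamma^{-1}\big(Wx_i^{s+s'}\big)_{i\le n,\,s'\in\mathcal A}.
$$
Both have fixed dimension, and $R_W[\omega]=\overline{\hat W(\omega)}\otimes z_\omega$. By the *law* of $R_W$ we mean its distribution under a uniform shift.

For $\omega$ in the $j$th mode, and with $c_0=1/(2n|\mathcal A|)$,
$$
\Pr(|z_\omega|>u)\le2n\exp\big(-c_0u^2\Gamma^2/a_{(j)}^2\big)\le2n(j+1)^{-c_0u^2}.\tag{3}
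$$
So we can fix $M\ge1$ such that the event $\mathcal E=\{\max_\omega|z_\omega|\le M\}$ has probability at least $1-\alpha/3$. We use two lemmas.

**Lemma 1.** *There is $c>0$ such that $\gamma^*\ge c\Gamma$ on $\mathcal E$, outside an event of probability at most $\alpha/3$.*

**Lemma 2.** *Fix $\beta,\zeta\in(0,1)$. On $\mathcal E$, outside an event of probability $o(1)$, the following holds. For every $W$ with $\|W\|_F=1$ there are a symmetric set $H$ of at most $k^\beta$ frequencies and a matrix $W'$ of the same shape such that*
$$
\|W'\|_F^2\le1-\frac\beta{21}\,\mu(H^c)+\zeta ,
$$
*and the laws of $R_W$ and $R_{W'}$ are within Wasserstein-1 distance $\zeta$.*

**Proof of Theorem 2.** Lemma 1 and Theorem 1 give $c\Gamma\le\gamma^*\le M\Gamma$. Let $\eta=\zeta$, to be chosen, and suppose $\gamma(f)\ge(1-\zeta)\gamma^*$. Rescale the layers so that $\|W\|_F=1$.

Replace $W$ by the matrix $W'$ of Lemma 2. By (2), each output $f(x_i)$ changes by at most $C_1P\Gamma\zeta$, while $P$ is multiplied by $\|W'\|_F$. The new margin is at most $\gamma^*$, so
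$$
(1-\zeta)\gamma^*-C_1\Gamma\zeta\le\gamma^*\|W'\|_F .
$$
Thus $\|W'\|_F\ge1-(1+C_1/c)\zeta$. It follows that $\mu(H^c)\le C_2\zeta/\beta$, with $C_2$ independent of $\zeta$. Choose $\zeta<1/2$ so that this is less than both $\beta$ and $(c/4M)^2$. This proves part 1.

Given $i$, choose $j$ with $y_j\ne y_i$. Let $x'$ have the coefficients of $x_j$ on $H$ and those of $x_i$ elsewhere. By (1),
$$
|f(x')-f(x_j)|\le2M\Gamma P\sqrt{\mu(H^c)}<\gamma(f)P ,
$$
so $x'$ is classified as $y_j$. For large $k$ we have $\|x'-x_i\|\le2M\Gamma k^{\beta/2}\le k^{-1/2+\beta}$. The lower bound in part 2 follows from $r_i\ge\gamma(f)$, after decreasing $c$. ∎

**Proof of Lemma 1.** For each $\omega$ there is a filter $w$ of norm at most one with $\langle w,x^s\rangle=\operatorname{Re}(\hat x(\omega)\chi_\omega(s))$. Let $p_i=\max_s\langle w,x_i^s\rangle$. At a non-real mode, $p_i/|\hat x_i(\omega)|$ lies in $[1/2,1]$ and depends only on the phase. We first find $\omega$ for which the $p_i$ are pairwise at least $c'\Gamma$ apart.

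Let $j^*$ attain the maximum defining $\Gamma$, and put $u=4^{-n-1}\sqrt{\log(j^*+1)}$. Suppose $j^*$ exceeds a sufficiently large constant. Each non-real mode among the first $j^*$ satisfies
$$
|\hat x_i(\omega)|/a_\omega\in[4^iu,\;1.5\cdot4^iu]\quad\text{for all }i
$$
with probability at least $2^{-n}(j^*+1)^{-1/15}$. By independence, some such mode does so with probability at least $1-\alpha/3$. Its $p_i$ are then separated as required.

If $j^*$ is bounded, then $\Gamma=O(a_{(1)})$, and we use the first mode. The variables $p_i/a_{(1)}$ are independent with uniformly bounded densities. So for small $c'$ the separation again holds with probability at least $1-\alpha/3$.

Order the images so that $p_1<\dots<p_n$, and let
$$
\psi_j(x)=\mathbb E_s\,\sigma(\langle w,x^s\rangle-p_j+c'\Gamma).
$$
The matrix $(\psi_j(x_i))$ is triangular, with entries $O(\Gamma)$ on $\mathcal E$. Since $\chi_\omega(s)$ is uniform on a group of roots of unity, a constant fraction of the shifts have $\langle w,x_j^s\rangle\ge p_j-c'\Gamma/2$. So the diagonal entries are at least a constant times $\Gamma$.

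A combination of the $\psi_j$ with coefficients $O(1/\Gamma)$ therefore equals $y_i$ at every $x_i$. Let the intermediate layers act as the identity on these $n$ nonnegative channels. Then $P=O(1/\Gamma)$. ∎

## 9 Proof of Lemma 2

### 9.1 Reduction to a sparse set

We work on $\mathcal E$. The laws with second moment at most $2M^2$ form a compact set for the Wasserstein-1 distance, and characteristic functions separate them. So there are a finite set $\mathcal T$ of vectors and $\xi\in(0,1)$ with the following property. Any two such laws whose characteristic functions differ by at most $\xi$ on $\mathcal T$ are within distance $\zeta$. Choose $\tau\in(0,1)$ with $\tau|t|\le\xi/10$ for all $t\in\mathcal T$.

Let $H_0$ consist of the first $k^{\beta/2}$ modes and the real modes. Let $\Omega$ consist of the other frequencies in the first $k^2$ modes, and put
$$
S=\{\omega\in\Omega:|z_\omega|>\tau\}.
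$$
By (3), the modes of $\Omega$ belong to $S$ independently, each with probability at most $k^{-\kappa}$, for a constant $\kappa>0$.

Since $\Gamma^2/a_{(j)}^2\ge j\log2/k$, (3) also shows that with probability $1-o(1)$ all modes after the first $k^2$ have $|z_\omega|\le\tau$. Deleting from $W$ the frequencies outside $H_0\cup S$ then changes $R_W$ by at most $\tau$ in $\|\cdot\|_2$. We do this, and keep the notation $\mu_\omega=\|\hat W(\omega)\|^2$ on $H_0\cup S$.

Finally, set
$$
\ell_0=\lceil3/\kappa\rceil,\qquad\varepsilon=\frac\beta{30\ell_0},\qquad\lambda^2=1+\frac\beta{20}.
$$

### 9.2 Clusters

Partition $\{\tau<|z|\le M\}$ into finitely many Borel *cells* of diameter at most $\tau$. A *type* of length $\ell\le\ell_0$ consists of offsets $\theta_1=0,\theta_2,\dots,\theta_\ell\in\Omega-\Omega$ and cells $Q_1,\dots,Q_\ell$. It *occurs* at $\omega$ if the frequencies $\omega+\theta_l$ lie in distinct modes of $\Omega$ and $z_{\omega+\theta_l}\in Q_l$ for every $l$. Its *dilate* is obtained by replacing each $Q_l$ by $\lambda Q_l$.

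Let $\Theta\subset\Omega-\Omega$ be symmetric, with $|\Theta|\le k^{3\varepsilon}$. Join two modes of $S$ if they have representatives whose difference lies in $\Theta$. The connected components are the *clusters*. We regard them as symmetric sets of frequencies.

A connected set of $\ell\le\ell_0$ modes has representatives $\omega+\theta_1,\dots,\omega+\theta_\ell$ in which each new offset differs from an earlier one by an element of $\Theta$. Fixing such a choice assigns it a type. Only $O(k^{3\varepsilon\ell_0})=O(k^{\beta/10})$ types arise in this way from a given $\Theta$.

A cluster is *good* if it has fewer than $\ell_0$ modes and the dilate of its type occurs at least $\log k$ times.

**Lemma 3.** *Outside an event of probability $o(1)$, for every such $\Theta$, at most $k^{\beta/2}$ modes of $S$ lie outside good clusters.*

**Proof.** Let $X$ count the occurrences of a type or of a dilate. A potential occurrence shares a mode with at most $2\ell_0^2$ others. So $X$ splits into boundedly many sums of independent indicators. There are $k^{O(1)}$ types in all. By Chernoff's bound, with probability $1-o(1)$ all these counts satisfy
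$$
\tfrac12\mathbb EX-\log^2k\le X\le2\,\mathbb EX+\log^2k .
$$

A type of length $\ell_0$ has $\mathbb EX\le2k^2k^{-3}$. Hence only $O(k^{\beta/10}\log^2k)$ modes lie in clusters with at least $\ell_0$ modes. Smaller clusters whose type occurs fewer than $k^{\beta/4}$ times contain $O(k^{\beta/10+\beta/4})$ modes. It remains to show that all other clusters are good.

Let $p=1+\beta/16$, so that $p>\lambda^2$. The density of $z_\omega$ with respect to the law of $z_\omega/\lambda$ has a finite moment of order $p/(p-1)$. In standardized Gaussian coordinates this is the condition $(\lambda^2-1)p/(p-1)<\lambda^2$, and the moment does not depend on the variance. Hölder's inequality therefore gives
$$
\Pr(z_\omega\in\lambda Q)\ge c\,\Pr(z_\omega\in Q)^p
$$
for every Borel set $Q$, with $c=c(n,\beta)>0$.

A type that occurs at least $k^{\beta/4}$ times has $\mathbb EX\ge k^{\beta/4}/3$. By independence of the modes and Jensen's inequality, the expected count of its dilate is at least
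$$
c^\ell(2k^2)^{1-p}(k^{\beta/4}/3)^p\ge c'k^{\beta/8}.
$$
So the dilate occurs at least $\log k$ times. ∎

### 9.3 A central limit theorem for all filters

Suppose $H_0\cup S$ is partitioned into a symmetric set $H$ and good clusters $C_j$. For $t\in\mathcal T$, split $h=\langle t,R_W\rangle$ accordingly as $h=h_0+\sum_jh_j$. Write $h_j=2\operatorname{Re}u_j$, where $u_j$ keeps only the chosen representatives of $C_j$. Put $V=\sum_j|u_j|^2$.

**Lemma 4.** *Outside an event of probability $o(1)$, every $W$ supported on $H_0\cup S$ with $\|W\|_F\le1$ admits such a partition, with $|H|\le k^\beta$, for which*
$$
\big|\mathbb E_se^{\mathrm ih}-\mathbb E_se^{\mathrm ih_0-V}\big|\le\xi/2\qquad\text{for all }t\in\mathcal T .
$$

**Proof.** Steps 1 to 4 treat a given $\Theta$, and Step 5 chooses it.

*Step 1: accepting and rejecting clusters.* List the good clusters $C_1,C_2,\dots$ in order of decreasing mass $m_j=\mu(C_j)$, so that $m_j\le1/j$. There are at most $k^2$ of them. By the pigeonhole principle, some integer $J\in[k^{\beta/2},k^{3\beta/4}]$ has
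$$
\sum_{J<j\le J\log k}m_j=o(1).
$$
Let $H$ consist of $H_0$, the clusters that are not good, and $C_1,\dots,C_J$. By Lemma 3, $|H|=O(J)$. The partition uses the clusters with $j>J$.

Fix $t$. Round the real and imaginary parts of the coefficients of $h$ toward zero, to multiples of $k^{-10}$. This changes both expectations in the lemma by $o(1)$. We have
$$
\|u_j\|_A=O(\sqrt{m_j}),\qquad\|V\|_A=O(1).
$$
Let $\tilde V$ keep the $\lceil\log k\rceil$ largest coefficients of $V$. Then $\tilde V$ is bounded and $\|V-\tilde V\|_2=o(1)$. Put $B=e^{\mathrm ih_0-\tilde V}$.

Reject all indices $J<j\le J\log k$. For each later $j$ in turn, define
$$
T_j=B\prod_{l<j\text{ accepted}}(1+\mathrm ih_l).
$$
Accept $j$ if $|T_j[\omega]|\le1/(\sqrt j\log k)$ for all $\omega\in C_j$. Otherwise reject it, and choose a violating $\omega$ as its *witness*. Let $T$ be the final product, and let $m_{\rm rej}$ be the total mass of rejected clusters.

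Telescoping and the Cauchy–Schwarz inequality give
$$
|\mathbb E_sT-\mathbb E_sB|\le\sum_{j\text{ accepted}}|\mathbb E_sT_jh_j|\le\sum_{j\le k^2}\frac{O(\sqrt{m_j})}{\sqrt j\log k}=o(1).
$$
On the other hand, $1+\mathrm iv=\exp(\mathrm iv+v^2/2+O(|v|^3))$ for small real $v$. So, uniformly in $s$,
$$
T=\exp\Big(\mathrm ih_0-\tilde V+\sum_{j\text{ accepted}}\big(\mathrm ih_j+|u_j|^2+\operatorname{Re}u_j^2\big)+o(1)\Big).
$$

The frequencies of $u_j^2$ have the form $2\omega_j+\theta_l+\theta_{l'}$, where $\omega_j$ is the base point of $C_j$. A given frequency therefore arises from $O(1)$ clusters of each type. So $\sum_{j\text{ accepted}}u_j^2$ has coefficients $O(k^{\beta/10}/J)=o(1)$ and bounded $\|\cdot\|_A$ norm. Its $\|\cdot\|_2$ norm is thus $o(1)$.

It follows that the exponent of $T$ differs from $\mathrm ih$ by a function with bounded real part and norm $O(\sqrt{m_{\rm rej}})+o(1)$. Hence
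$$
\big|\mathbb E_se^{\mathrm ih}-\mathbb E_se^{\mathrm ih_0-V}\big|\le C_3\sqrt{m_{\rm rej}}+o(1).\tag{4}
$$

We now fix a constant $\rho\in(0,1/2]$ with $C_3\sqrt{8000\ell_0\rho/\kappa}\le\xi/4$. From here on, implicit constants may depend on $\rho$.

*Step 2: a maximal inequality.* For any weights $\delta_l\in[0,1/\rho]$, put
$$
Z_j=B\prod_{J<l<j}(1+\mathrm i\delta_lh_l),\qquad Z^*(\omega)=\max_j|Z_j[\omega]| .
$$
The $Z_j$ are uniformly bounded, because $\sum_l\sup h_l^2=O(1)$. The expansion in Step 1 and the orthogonality of the $h_l$ give
$$
\|Z_{j'}-Z_j\|_2^2=O\Big(\sum_{j\le l<j'}m_l\Big).
$$
Each $Z_j-B$ is a sum of $O(\log k)$ increments over dyadic intervals of indices. On each of the $O(\log k)$ dyadic levels, the squared norms of the increments sum to $O(1)$. By Cauchy–Schwarz and Parseval,
$$
\sum_\omega Z^*(\omega)^2=O(\log^2k).\tag{5}
$$

*Step 3: a small sample predicts the witnesses.* Call a rejected index $j>J\log k$ *linked* if $|T_j[\omega-\omega']|\ge k^{-\varepsilon}$ for some $\omega\in C_j$ and some $\omega'$ in an earlier cluster. Otherwise call it *isolated*.

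Fix a power of two $N$ with $\frac12J\log k\le N\le k^2$. Let $I$ be the set of accepted indices in $(\rho N,2N]$. Choose the weights as follows.

- For accepted $l\le\rho N$, let $\delta_l=1$.
- For $l\in I$, independently, let $\delta_l=1/\rho$ with probability $\rho$, and $\delta_l=0$ otherwise.
- For all other $l$, let $\delta_l=0$.

Then $\mathbb E_\delta Z_j=T_j$ for $j\le2N$. Independently, let $U$ contain each frequency of $\bigcup_{l\in I}C_l$ with probability $\rho$. Define
$$
K=\Big\{\omega:\;Z^*(\omega)\ge\frac1{3\sqrt N\log k}\quad\text{or}\quad\sum_{\omega'\in U}Z^*(\omega-\omega')^2\ge\frac1{\log^4k}\Big\}.\tag{6}
$$
By (5) and $|U|=O(N)$, we always have $|K|\le N\log^7k$ for large $k$.

We claim that *the witness $\omega$ of any isolated $j\in(N,2N]$ lies in $K$ with probability $1-o(1)$* over $(\delta,U)$.

We use the following fact [3, Theorems 3.17 and 6.10]. A separately convex, $\Lambda$-Lipschitz function of independent variables in $[0,1]$ has variance at most $\Lambda^2$. It exceeds its mean by $v$ with probability at most $e^{-v^2/2\Lambda^2}$.

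Write $Z=Z_j$ and $I'=\{l\in I:l<j\}$. The function $Z$ is affine in each $\delta_l$. Its derivative in a unit direction $(v_l)_{l\in I'}$ is
$$
\mathrm iZ\sum_l\frac{v_lh_l}{1+\mathrm i\delta_lh_l}=\mathrm iZ\sum_lv_lh_l+O\Big(\sum_l|v_l|m_l\Big).
$$
The $h_l$ are orthogonal and $m_l\le1/(\rho N)$, so this has norm $O(N^{-1/2})$. Thus $\delta\mapsto Z$ is $O(N^{-1/2})$-Lipschitz into $L^2$.

Let $D=\bigcup_{l\in I'}C_l$ and
$$
Y=\Big(\sum_{\omega'\in D}|Z[\omega-\omega']|^2\Big)^{1/2}.
$$
The fact above gives $\operatorname{Var}Y=O(1/N)$. It also shows that each $|Z[\theta]-T_j[\theta]|$ has mean $O(N^{-1/2})$ and exceeds $k^{-\varepsilon}$ with probability at most $\exp(-cNk^{-2\varepsilon})$. Since $j$ is isolated and $N\ge k^{\beta/2}$, a union bound gives, with probability $1-o(1)$,
$$
\max_{\omega'\in D}|Z[\omega-\omega']|\le2k^{-\varepsilon}.\tag{7}
$$

Let $Z^{(l)}$ be $Z$ with its $l$th factor removed. It is independent of $\delta_l$, and it equals $Z$ when $\delta_l=0$, which has probability at least $1/2$. The Efron–Stein and Cauchy–Schwarz inequalities give
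$$
\operatorname{Var}Z[\omega]\le\frac1\rho\sum_{l\in I'}\mathbb E\big|(h_lZ^{(l)})[\omega]\big|^2\le\frac2\rho\sum_{l\in I'}\mathbb E\big|(h_lZ)[\omega]\big|^2=O\Big(\frac{\mathbb EY^2}N\Big).
$$

There are two cases. Suppose first that $\mathbb EY^2\le\log^{-3}k$. The mean of $Z[\omega]$ has modulus greater than $1/(\sqrt{2N}\log k)$, and its standard deviation is of smaller order. So the first condition in (6) holds with probability $1-o(1)$.

Suppose instead that $\mathbb EY^2>\log^{-3}k$. With probability $1-o(1)$ we have both $Y^2\ge\frac12\log^{-3}k$ and (7). Given such a $\delta$, the sum
$$
\sum_{\omega'\in U\cap D}|Z[\omega-\omega']|^2
$$
has mean $\rho Y^2$ and variance at most $4k^{-2\varepsilon}Y^2$. So the second condition in (6) holds with probability $1-o(1)$. This proves the claim.

*Step 4: isolated indices have little mass.* With probability $1-o(1)$, at most $4\rho N$ weights are nonzero and $|U|\le6\ell_0\rho N$. By Step 3, some outcome with these bounds has $K$ containing at least half of the witnesses of isolated indices in $(N,2N]$.

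This $K$ is determined by $N$ and a short list. The list contains the Fourier terms of $h_0$, those of $\tilde V$, those of the $h_l$ with $\delta_l\ne0$ in order, and the elements of $U$. Since $J=o(N)$, it has at most $15\ell_0\rho N$ entries.

An entry records a frequency, a bounded coefficient on a grid of spacing $k^{-10}$ or $k^{-20}$, and a flag giving its role, its weight and whether it starts a new cluster. The frequency lies in $H_0\cup\Omega\cup(\Omega-\Omega)$. So each entry has fewer than $k^{50}$ possible values.

Hence $K$ belongs to a family of at most $k^{750\ell_0\rho N}$ sets, each of size at most $N\log^7k$. *This family depends on neither the images, nor $W$, nor $\Theta$.*

We now use the randomness of the images. Let $v=\lceil2000\ell_0\rho N/\kappa\rceil$. A fixed member of the family meets $v$ or more modes of $S$ with probability at most
$$
\Big(\frac{eN\log^7k}{v}\,k^{-\kappa}\Big)^v\le k^{-\kappa v/2}\le k^{-1000\ell_0\rho N}.
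$$
By a union bound, with probability $1-o(1)$ this happens for no member and no power of two $N\in[k^{\beta/2},k^2]$.

On that event, at most $4000\ell_0\rho N/\kappa$ indices in $(N,2N]$ are isolated, whatever $W$, $\Theta$ and $t$ are. Each has mass at most $m_N$, and $\sum_NNm_N\le2$ over powers of two. So the isolated indices have total mass at most $8000\ell_0\rho/\kappa$.

*Step 5: choosing $\Theta$.* Start with $\Theta=\emptyset$ and repeat the following $\lceil\log k\rceil$ times. Carry out Step 1 for every $t\in\mathcal T$. Then add to $\Theta$ all $\pm\theta\in\Omega-\Omega$ such that $|T_j[\theta]|\ge k^{-\varepsilon}$ for some $j$ and $t$. By (5), a round adds $O(k^{2\varepsilon}\log^2k)$ elements, so $|\Theta|\le k^{3\varepsilon}$ throughout.

A linked cluster becomes part of a strictly larger cluster in the next round. Good clusters have fewer than $\ell_0$ modes, so each mode lies in a linked cluster in at most $\ell_0$ rounds. In some round, therefore, the clusters that are linked for any $t$ have total mass at most $\ell_0/\log k$.

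In that round $m_{\rm rej}\le8000\ell_0\rho/\kappa+o(1)$ for every $t$. The lemma follows from (4) and the choice of $\rho$. ∎

### 9.4 The new filters

Take the partition from Lemma 4, and let $L=\lceil\log k\rceil$. For each cluster $C_j$ outside $H$, with representatives $\omega_j+\theta_l$, choose $L$ occurrences $\nu$ of the dilate of its type. Let $g_{j,\nu}$ be independent circular complex Gaussians with $\mathbb E|g_{j,\nu}|^2=1$.

Let $W_{j,\nu}$ be the real filter bank with
$$
\hat W_{j,\nu}(\nu+\theta_l)=\frac{\overline{g_{j,\nu}}}{\lambda\sqrt L}\,\hat W(\omega_j+\theta_l),
$$
conjugate coefficients at the opposite frequencies, and zero elsewhere. Let $W_H$ be the part of $W$ on $H$, and define
$$
W'=W_H+\sum_{j,\nu}W_{j,\nu}.
$$

The supports of these terms may overlap. But the $W_{j,\nu}$ are independent and centered, and $1-\lambda^{-2}\ge\beta/21$, so
$$
\mathbb E_g\|W'\|_F^2=\mu(H)+\lambda^{-2}\sum_{j>J}m_j\le1-\frac\beta{21}\,\mu(H^c).\tag{8}
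$$
Here $\mu(H^c)=1-\mu(H)$ includes the mass deleted in Section 9.1.

The vectors $z_{\nu+\theta_l}/\lambda$ and $z_{\omega_j+\theta_l}$ lie in the same cell. Hence $h'=\langle t,R_{W'}\rangle$ is within $\tau|t|$, in root mean square over $g$ and $s$, of
$$
h_0+\frac1{\sqrt L}\sum_{j,\nu}2\operatorname{Re}\big(g_{j,\nu}\,\chi_{\nu-\omega_j}\,u_j\big).
$$
For each $s$ this expression is Gaussian, with mean $h_0(s)$ and variance $2V(s)$. Therefore
$$
\big|\mathbb E_g\mathbb E_se^{\mathrm ih'}-\mathbb E_se^{\mathrm ih_0-V}\big|\le\xi/10.\tag{9}
$$

For fixed $j$, a frequency is used by at most $2\ell_0$ values of $\nu$. Writing $g_j=(g_{j,\nu})_\nu$, we get
$$
\|W'-W_H\|_F\le\sum_j\sqrt{2\ell_0m_j/L}\;\|g_j\|\le\sqrt{2\ell_0/L}\;\|g\| .
$$
The map $g\mapsto W'-W_H$ is real linear. So $\|W'\|_F$ and each $\mathbb E_se^{\mathrm ih'}$ are $o(1)$-Lipschitz functions of $g$. By the Gaussian Poincaré inequality their variances are $o(1)$. Fix a value of $g$ at which all of them are within $o(1)$ of their means.

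The required norm bound now follows from (8). In particular $\|W'\|_F^2\le2$, so the law of $R_{W'}$ has second moment at most $2M^2$. Combining the deletion in Section 9.1, Lemma 4 and (9), the characteristic functions of the original $R_W$ and of $R_{W'}$ differ on $\mathcal T$ by at most
$$
\xi/10+\xi/2+\xi/10+o(1)\le\xi .
$$
So their laws are within distance $\zeta$. ∎

## 10 Proof of Theorems 3 and 4

**Proof of Theorem 3.** *Part 1.* We first show that width $n$ attains the optimum over all widths. With output weights $v_j$ and filters $w_j$, we have $P\ge\sum_j|v_j|\|w_j\|$, with equality after rescaling the channels.

Consider the vectors $\pm(\mathbb E_s\sigma(\langle w,x_i^s\rangle+b))_{i\le n}$ with $\|w\|=1$, modulo constant vectors. They form a compact set in dimension $n-1$, since biases with $|b|>\max_i\|x_i\|$ give nothing new. The optimal margin is the maximum of
$$
\tfrac12\Big(\min_{y_i=1}u_i-\max_{y_i=-1}u_i\Big)
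$$
over $u$ in the convex hull of this set. By Carathéodory's theorem it is attained with $n$ channels.

Next we show that, almost surely on $\{\gamma^*>0\}$, all maximizers have the same spectral mass. By (1), $\gamma^*$ is a Lipschitz function of the data. So it is almost surely differentiable on the linear subspace that supports their distribution.

Multiply the coefficients of every image at one mode by $e^\theta$, and let $\gamma^*(\theta)$ be the new optimum. Take any maximizer, and let $m$ be its mass on that mode. Dividing its filters by $e^\theta$ at that mode preserves its outputs. Hence
$$
\gamma^*(\theta)\ge\gamma^*(0)\,(1-m+me^{-2\theta})^{-1/2},
$$
with equality at $\theta=0$. Differentiating gives $m=(\log\gamma^*)'(0)$, which does not depend on the maximizer.

Every maximizer therefore has the same margin and spectral mass as one of width $n$. The proof of Theorem 2 bounds $\mu(H^c)$ for that one, and it derives the bounds on $r_i$ from the margin and $\mu(H^c)$ alone.

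*Part 2.* The network in Lemma 1 uses only $n$ channels, so $\gamma(f)\ge\vartheta c\Gamma$ for all widths at once. By Theorem 1,
$$
r_i(f)^2\le\sum_\omega|\Delta(\omega)|^2\,\mathbf 1\{|\Delta(\omega)|>\vartheta c\Gamma\}.
$$
By the Gaussian tail bound, the right side has expectation $O\big(\sum_ja_{(j)}^2(j+1)^{-c'}\big)$ for some $c'>0$. Splitting the sum at $j=\sqrt k$ bounds this by $O(k^{-1/2}+k^{-c'/2})$. Markov's inequality completes the proof. ∎

**Proof of Theorem 4.** Since $\sum_\omega a_\omega^4\le1/k$, Chebyshev's inequality shows that with probability $1-o(1)$, for all $i\ne j$,
$$
\|x_i\|^2=1+o(1),\qquad\langle x_i,x_j\rangle=o(1),\qquad\max_s\langle x_i,x_j^s\rangle\le\sum_\omega|\hat x_i(\omega)||\hat x_j(\omega)|=\frac\pi4+o(1).
$$

For part 1, the linear classifier with normal $\sum_iy_ix_i$ has margin $(1-o(1))/\sqrt n$. A chain of ReLUs with large biases reproduces it on the data. Every FC network is $P$-Lipschitz, so $r_i\ge\gamma(f)$.

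For part 3, use identity intermediate layers to compute
$$
f(x)=\sum_iy_i\,\mathbb E_s\,\sigma(\langle x_i,x^s\rangle-0.9).
$$
Within distance $1/20$ of $x_i$, the $i$th average is positive and all the others vanish.

For part 2, replace $\mathbb E_s$ by $\max_s$ in this formula. Then $y_if(x_i)=0.1+o(1)$ and $P=O(1)$. Finally, measure a feature map $u$ by $(\sum_c\max_s|u_c(s)|^2)^{1/2}$, where $c$ runs over channels. In this norm layer $l$ is $\sqrt{q_l}\|W_l\|_F$-Lipschitz and max pooling is 1-Lipschitz. So every max-pooled CNN is $P$-Lipschitz, and again $r_i\ge\gamma(f)$. ∎
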